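# One Random Shortest Path Is Enough in Expectation: Mean Passage Times Determine Two-Terminal Networks up to Whitney Twists

Claude

*Autonomous unpublished manuscript*

## Abstract

Link predictors such as SP4LP read node embeddings along a shortest path, and so appear to ignore the alternatives to that path. We show that the alternatives can be recovered in expectation when the path is selected by independent random edge costs. Our main result is an inverse theorem for first-passage percolation. For a generic cost distribution, the mean cost of the cheapest $u$–$v$ path determines the union of all simple $u$–$v$ paths up to Whitney twists, and the distribution of this cost determines nothing finer. If two virtual nodes are added and the cost distribution may depend on endpoint features from a countable alphabet, this one number generically determines the graph and the link up to isomorphism, without message passing. Even when costs only break ties between minimum-hop paths, the expected output of a sequence model on one path is strictly more expressive than SP4LP on all shortest paths, and no Weisfeiler–Leman test bounds it. These results concern exact expectations. Under a suitable cost distribution, $(km)^{O(k)}$ sampled paths detect a difference in the count of a $k$-edge pattern between networks with at most $m$ edges. With tie-breaking alone, some pairs of links require exponentially many samples.

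## 1 Introduction

A Graph Neural Network (GNN) that represents a link by its two endpoint embeddings confuses links whose endpoints are automorphic [2, 3]. One remedy marks the query and repeats message passing for each source or link [3, 4]. A cheaper one computes node embeddings once and combines them along a structure that joins the endpoints [6, 7]. SP4LP [1] takes this structure to be the shortest path and reads it with a sequence model.

The authors of SP4LP point out that a shortest path can miss the information in other routes. Their theory therefore aggregates all shortest paths, while their implementation keeps one for efficiency. This leaves a basic question: how much can a single shortest path reveal about a link?

Aggregating all shortest paths has clear limits. Consider the Shrikhande graph, with node set $\mathbb Z_4^2$ and connection set $\{\pm(1,0),\pm(0,1),\pm(1,1)\}$. Let $u=(0,0)$, $v=(2,1)$ and $v'=(2,0)$. Both $(u,v)$ and $(u,v')$ have exactly two common neighbors, but only those of $(u,v)$ are adjacent. All nodes have the same embedding, so SP4LP cannot separate the two links. The graph is strongly regular, so walk counts, resistance distance and the folklore two-dimensional Weisfeiler–Leman (WL) test fail as well.

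We study a small change to the model, which we call RSP (Random Shortest Path). Each edge receives an independent random cost, and the model reads the cheapest path together with its costs. This path has won a competition against all other routes, so its distribution depends on them. We determine exactly what that distribution reveals.

The first result is an **exact characterization** (Theorem 4.2). The mean costs of two links agree under every cost distribution exactly when their networks of routes are isomorphic as set systems. Without features, this is equivalence under Whitney twists, and one generic distribution works for all finite networks at once. In particular, it separates the two links above.

The second is **completeness** (Theorem 4.3). With two virtual nodes and a generic feature-dependent cost distribution, the mean cost is a complete link invariant for features from a countable alphabet. On any finite collection of links, every invariant function is a linear combination of mean costs.

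The third is that **one path can be stronger than all of them** (Theorem 4.4). Random tie-breaking among minimum-hop paths is, in expectation, strictly more expressive than aggregating them. It also separates links that any prescribed WL dimension does not.

Finally, we characterize what the **order** of the path adds (Theorem 5.1) and bound the **number of samples** needed (Theorem 5.2).

## 2 Preliminaries

**Definition 2.1** (*graph, link*). Graphs are finite, simple and undirected, and carry node features. A **link** is a pair $(u,v)$ of distinct nodes. Links $(u,v)$ in $G$ and $(u',v')$ in $G'$ are **isomorphic** if a feature-preserving isomorphism $G\to G'$ maps $\{u,v\}$ to $\{u',v'\}$. When $G=G'$, they are called **automorphic**.

**Definition 2.2** (*message passing*). A **backbone** starts from the features and repeatedly updates each node from its own state and the multiset of its neighbors' states. We write $h_x$ for the final embedding of $x$. With zero layers, $h_x$ is the feature of $x$.

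**Definition 2.3** (*more expressive* [1]). A model class $\mathcal M_2$ is **more expressive** than $\mathcal M_1$ if any two non-automorphic links separated by a member of $\mathcal M_1$ are separated by a member of $\mathcal M_2$. It is **strictly** more expressive if the converse fails.

**Definition 2.4** (*SP4LP* [1]). **SP4LP** represents $(u,v)$ by a function of $h_u$, $h_v$ and the multiset of embedding sequences $(h_{x_0},\dots,h_{x_\ell})$ of all minimum-hop $u$–$v$ paths.

**Definition 2.5** (*network*). A **network** is a simple graph without isolated nodes, with distinct terminals $u,v$ and a **type** on each edge. It is of one of two kinds.

- In an *undirected* network, the **routes** are the simple $u$–$v$ paths.
- A *directed* network is acyclically oriented, and its routes are the directed $u$–$v$ paths.

In both cases every edge must lie on a route. A **subnetwork** is a nonempty union of routes. A network is **prime** if it is a single edge or has two distinct internally disjoint routes.

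A link whose endpoints are connected gives two networks. Its **core** is the undirected union of all simple $u$–$v$ paths. Its **interval** is the union of all minimum-hop $u$–$v$ paths, oriented away from $u$. In both, the edge $xy$ has the multiset $\{h_x,h_y\}$ as its type. We only compare networks of the same kind.

**Definition 2.6** (*route isomorphism*). A **route isomorphism** is a type-preserving bijection between the edges of two networks that maps the family of routes, viewed as edge sets, onto the family of routes.

A **Whitney twist** cuts a graph at two nodes and reattaches one side with these nodes exchanged. Write $N+uv$ for $N$ with an extra distinguished edge between its terminals. The following fact is classical [23, 24].

**Proposition 2.7.** *Undirected networks $N,N'$ with a single edge type are route-isomorphic if and only if $N+uv$ and $N'+u'v'$ are related by Whitney twists and an isomorphism that matches the distinguished edges. If $N+uv$ is simple and 3-connected, no twists are needed.*

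## 3 Related Work

**Structural Features for Links.** The labeling trick gives complete link representations if its node encoder is already most expressive [3], which message passing is not. NBFNet [4], BUDDY [5], NCN [6], GDGNN [7] and SP4LP [1] supply pairwise information in different ways. Lachi et al. [8] organize such models into a hierarchy, and Shao et al. [9] study edge-level automorphism quantitatively. Distance encodings [10] are closest to our scalar invariant. Shortest-path and resistance distances are bounded by the folklore two-dimensional WL test [11]. The mean passage time is a distance with no such bound.

**Expressiveness through Randomness.** Averaging over node orders [12] or using random node features [13] gives universality, and random colors can exceed any fixed WL dimension [14]. Random deletions also increase expressiveness [15], and the distribution of anonymous walks determines balls in a graph [16]. These methods process or explore the structure that they identify. In RSP the decoder sees one path or one number, and the costs of all other edges stay hidden. Random perturbation of shortest-path solvers has been used to make them differentiable [17].

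**Inverse Problems for Networks.** The cheapest-path cost under independent weights is the passage time of Hammersley and Welsh [18]. Topology inference from path measurements typically uses many terminal pairs [19, 20], whereas we use one. Gortler and Thurston [21] show that the set of realizable edge lengths of a graph determines it up to Whitney's equivalence. Their measurements have one coordinate per edge. Derksen's invariant [22] records the greedy algorithm on a matroid over all orders of its elements. It is a spanning-tree analogue of our data, and it does not determine matroids in general. We know of no earlier inverse theorem for the mean passage time between two nodes.

Our proofs use the classical ear construction of $st$-orientations [25]. They also use an alternating sum over flags of faces, in the style of Hadwiger's invariants [26]. Related cancellations appear in lower bounds for representing maximum functions [27]. The hard instances are those of Cai, Fürer and Immerman [28].

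## 4 RSP: A Link Representation from One Random Shortest Path

**Definition 4.1** (*cost law, passage time, trace*). A **cost law** $\mu=(\mu_t)$ assigns an atomless probability measure on $[0,1]$ to each type $t$. Each edge of a network $N$ draws its cost independently from the measure of its type. The cheapest route $x_0,\dots,x_\ell$ is almost surely unique. Its total cost is the **passage time** $T_N$. Its **trace** is
$$W_N=(h_{x_0},c_1,h_{x_1},\dots,c_\ell,h_{x_\ell}),$$
where $c_i$ is the cost of its $i$-th edge.

The model is
$$\mathrm{RSP}((u,v),G)=\rho\big(h_u,\;h_v,\;\mathbb E_\mu[\phi(W_N)]\big),$$
where $\phi$ is a sequence encoder and $\rho$ is a readout. In **global mode**, $N$ is the core. In **tie-breaking mode**, $N$ is the interval, so the costs only choose among minimum-hop paths. For a disconnected pair we set $W=(h_u,h_v)$.

The law $\mu$ is a parameter of the model. As usual in expressiveness results, we allow every $\mu$, every bounded measurable $\phi$ and every $\rho$. Message passing runs once and sees no randomness. One draw of the costs serves all links, and one shortest-path computation serves all links with the same source.

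For a countable set of types, give the cost laws the product of the weak topologies. A property holds for **generic** $\mu$ if it holds outside a meagre set. Such laws exist arbitrarily close to any given law.

**Theorem 4.2** (*mean passage times determine the network*).

*(a) For networks $N,N'$ of the same kind, the following are equivalent:*

1. *$N$ and $N'$ are route-isomorphic;*
2. *the multiset of (type, cost) pairs on the cheapest route has the same distribution in both, for every $\mu$;*
3. *$T_N$ and $T_{N'}$ have the same distribution for every $\mu$;*
4. *$\mathbb E_\mu T_N=\mathbb E_\mu T_{N'}$ for every $\mu$.*

*(b) Fix a countable set of types. For generic $\mu$, any two networks of the same kind with $\mathbb E_\mu T_N=\mathbb E_\mu T_{N'}$ are route-isomorphic.*

*(c) For prime networks of the same kind, no two of which are route-isomorphic, the functions $\mu\mapsto\mathbb E_\mu T_N$ are linearly independent.*

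The difficulty is that independent costs average over all placements of the cost values on the edges. We choose values that tie all routes of one orientation of the network and satisfy no other additive relation. We then break the ties in $2^r$ ways, where $r$ is the cycle rank, and take an alternating sum. Every placement cancels unless it reproduces the whole network. The full proof is in Appendix A.

By Proposition 2.7, identically distributed costs with a generic distribution identify the core up to Whitney twists. Two obstacles to completeness remain: the twists, and the parts of $G$ outside the core. Virtual nodes remove both. Let $G^+$ be $G$ with two extra nodes $z_1,z_2$, each joined to every original node. Give them two reserved features, and use a backbone with zero layers. Write $T^+(G,u,v)$ for the passage time of the core of $(u,v)$ in $G^+$.

**Theorem 4.3** (*completeness*).

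*(a) Any two non-isomorphic links have different values of $\mathbb E_\mu T^+$ for some $\mu$. If the features come from a fixed countable alphabet, then for generic $\mu$ and all links in all graphs,*
$$\mathbb E_\mu T^+(G,u,v)=\mathbb E_\mu T^+(G',u',v')\iff\text{the two links are isomorphic.}$$

*(b) For every finite collection of links, there are cost laws $\mu_1,\dots,\mu_q$ such that every isomorphism-invariant real function on the collection has the form $\sum_j a_j\,\mathbb E_{\mu_j}T^+$.*

The proof shows that the virtual edges force every route isomorphism to come from a graph isomorphism. Part (a) solves the automorphic node problem in its strongest form, since exactly the isomorphic links share a representation.

### 4.1 Further comparison with SP4LP

In tie-breaking mode there are no virtual nodes, and RSP reads one of the paths that SP4LP aggregates. SP4LP records how often each embedding sequence occurs. Competition between the paths also records how they overlap.

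**Theorem 4.4.** *Tie-breaking RSP is strictly more expressive than SP4LP with all shortest paths. Moreover, for every $k$ there is a graph with two links at distance three that have the same $k$-WL color, and that tie-breaking RSP separates through $\mathbb E_\mu T$ with a backbone of zero layers.*

In these examples, the mean of a sum of three random costs detects a global parity of the graph.

## 5 Analysis

### 5.1 Ablation: What Does the Sequence Add?

Theorem 4.2(a) shows that the unordered typed edges of the cheapest route have the same separating power as its mean cost. We now describe what their order contributes.

Let $R,R'$ be routes of $N,N'$. Call $(N,R)$ and $(N',R')$ **equivalent** if the two routes have the same embedding sequence and some route isomorphism maps the $i$-th edge of $R$ to the $i$-th edge of $R'$ for every $i$.

**Theorem 5.1.** *The traces $W_N$ and $W_{N'}$ have the same distribution for every $\mu$ if and only if there is a bijection $R\mapsto R'$ between the routes of $N$ and $N'$ such that $(N,R)$ and $(N',R')$ are always equivalent.*

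This condition is strictly finer than route isomorphism. Take constant embeddings, and compose in series an edge, a 4-cycle with opposite terminals, and another edge. Moving the 4-cycle to the end gives a route-isomorphic network. The edges common to all routes then occupy positions $1,2$ instead of $1,4$, so the traces separate the two networks.

### 5.2 Scalability: How Many Paths Are Needed?

In practice the expectation is replaced by an average over independent draws. Let $\mathrm{sub}(F,N)$ be the number of subnetworks of $N$ that are route-isomorphic to $F$. Write $d_{\rm TV}$ for total variation distance.

**Theorem 5.2.**

*(a) Let $F$ have $k$ edges, and let $N,N'$ have at most $m$ edges, all three being of the same kind. If $\mathrm{sub}(F,N)\ne\mathrm{sub}(F,N')$, then for some $\mu$,*
$$d_{\rm TV}(T_N,T_{N'})\ge(4km^2)^{-k}.$$
*Hence $O((4km^2)^{2k})$ independent passage times distinguish $N$ from $N'$ with probability at least $2/3$.*

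*(b) For infinitely many $n$, there are two links in $n$-node graphs that tie-breaking RSP separates, but whose traces in that mode satisfy $d_{\rm TV}\le2^{-\Omega(n)}$ for every backbone and every $\mu$.*

Part (a) comes from an exact formula for pattern counts in terms of passage-time probabilities (Lemma A.5). For the Shrikhande links of Section 1, take $F$ to be $K_4$ without the edge $uv$. By Proposition 2.7, the counts in the two cores are $1$ and $0$.

## 6 Conclusion

Under generic random costs, the mean cost of one shortest path determines the whole system of routes against which that path competes. This yields a complete link invariant once virtual nodes are added. Random tie-breaking alone is, in expectation, stronger than aggregating all shortest paths.

**Limitations.** Completeness concerns exact expectations, and we give no efficient way to compute them. A finite average is invariant only in distribution. The cost law is generic or tailored to the networks, and we prove nothing about a particular standard law. The lower bound of Theorem 5.2(b) covers tie-breaking mode only. We report no experiments and do not analyze training.

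**Future work.** It remains open whether exponential or uniform costs already suffice in Theorem 4.2(b), and whether a bounded number of cost values can suffice.

## Appendix A: Proofs

We identify an edge set with its indicator vector. The dimension of a family of sets is the dimension of its affine hull. For a directed network $D$, let $Z(D)$ be the space of real circulations. Let $U(D)$ be the affine space of real unit $u$–$v$ flows, with negative values allowed. Scaling all costs by a common factor does not change the cheapest route, so we may use any bounded nonnegative costs.

### A.1 Ears and flows

**Lemma A.1.** *Let $P$ be a route of a network $F$. There is an orientation of $F$, equal to the given one if $F$ is directed, and a chain of directed networks*
$$P=F_0\subset F_1\subset\dots\subset F_r=F$$
*such that $F_j$ arises from $F_{j-1}$ by adding an **ear**: a directed path of new edges that meets $F_{j-1}$ exactly in its two distinct ends. If $Q\neq P$ is a route internally disjoint from $P$, the first ear can be $Q$.*

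*Proof.* Suppose $F_{j-1}\ne F$. Take a missing edge and a route through it. Follow the route from that edge in both directions until it first meets $F_{j-1}$. This segment is the next ear.

If $F$ is directed, the ear is already directed and $F_j$ is acyclic. Otherwise, take a topological order of $F_{j-1}$ and orient the ear from its earlier end to its later end. Inserting its inner nodes just after the earlier end gives a topological order of $F_j$.

In $F_{j-1}$, every node is reachable from $u$ and reaches $v$. Hence the ear lies on a directed $u$–$v$ path of $F_j$. ∎

Choose an edge $e_j$ on the $j$-th ear. Let $\mathcal D_j$ be the family of directed $u$–$v$ paths of $F_j$, and put $\mathcal D=\mathcal D_r$. We record three consequences.

- **(E1)** Deleting $e_1,\dots,e_j$ from $F_j$ leaves a spanning tree. So $\dim Z(F_j)=j$, and a circulation of $F_j$ is determined by its values on these edges. It belongs to $Z(F_{j-1})$ if it vanishes on $e_j$.
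- **(E2)** Choose $P_j\in\mathcal D_j$ through $e_j$. The vectors $P_j-P$ are unitriangular in the coordinates $e_1,\dots,e_r$. They form a basis of $Z(F)$ and, modulo 2, of the binary cycle space. In particular, the affine hull of $\mathcal D$ is $U(F)$.
- **(E3)** Every edge outside $P$ lies in the support of a circulation, namely some $P_j-P$. If the first ear is $Q$, then every $F_j$ with $j\ge1$ is 2-connected, and every edge lies in the support of a circulation.

**Lemma A.2.** *Let $F,D$ be directed networks on the same edge set with $Z(F)=Z(D)$. Then they have the same directed terminal-to-terminal paths, as edge sets. They also have the same simple terminal-to-terminal paths when orientations are ignored.*

*Proof.* Put $Z=Z(F)$, and fix routes $P$ of $F$ and $P'$ of $D$. In either network, $Z^\perp$ is the space of gradients of node potentials.

Take a topological order $x_0,\dots,x_\nu$ of $F$. For $1\le i\le\nu$, let $C_i$ be the set of edges leaving $\{x_0,\dots,x_{i-1}\}$. These cuts form a basis of $Z^\perp$, and $\langle P,C_i\rangle=1$.

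All routes of $D$ have the same inner product with $C_i$, because their differences lie in $Z$. Some route of $D$ meets $C_i$, so $\langle P',C_i\rangle\ge1$. By symmetry, $\langle P,C'\rangle\ge1$ for every cut $C'$ obtained from a topological order of $D$.

The vector $y=\sum_iC_i$ is strictly positive and lies in $Z^\perp$. In $D$ it is therefore the gradient of a potential that increases along every edge. Sorting the nodes by this potential gives a topological order of $D$, with cuts $C_i'$, and an expansion $y=\sum_i\lambda_iC_i'$ with $\lambda_i\ge0$. Thus
$$\langle P',y\rangle=\sum_i\lambda_i\le\langle P,y\rangle=\nu .$$
It follows that $\langle P',C_i\rangle=1$ for all $i$. So $P'-P\in Z$, and $U(F)=U(D)$.

In an acyclic network, the directed routes are the $0/1$ vectors in $U$. The undirected simple paths between the terminals are the inclusion-minimal supports of vectors in $U$. ∎

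### A.2 Test weights and an alternating sum

Fix $F$, $P$ and a chain of ears. Write $E=E(F)$, $k=|E|$ and $Z=Z(F)$. We use the elements of $E$ as **labels** to be placed on the edges of other networks.

Take a topological order $x_0,x_1,\dots$ of $F$, and set
$$f(x_i)=2^k(k+1)^i,\qquad w(xy)=f(y)-f(x)\quad\text{for each edge }x\to y.$$
Every $u$–$v$ path has $w$-cost at least $f(v)-f(u)$, with equality exactly for the members of $\mathcal D$.

Let $M=w(E)+2^k$. If $L\supseteq E$ is a larger finite set of labels, give the additional labels the weights $M,2M,4M,\dots$. For $s\in\{\pm1\}^r$, define the positive integer weights
$$w^s=w+\sum_{j=1}^rs_j2^{j-1}\mathbf 1_{e_j}.$$

For $A,B\subseteq L$, we claim that $w(A)=w(B)$ if $A-B\in Z$, and that $|w(A)-w(B)|\ge2^k$ otherwise. If $A$ and $B$ differ outside $E$, this follows from the choice of $M$. If they agree outside $E$, then
$$w(A)-w(B)=\sum_if(x_i)\,d_i,$$
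where $d_i$ is the net inflow of $A-B$ at $x_i$. The $d_i$ are integers with $|d_i|\le k$, and they all vanish exactly when $A-B\in Z$. Otherwise, the last nonzero term dominates, because $(k+1)^i-k\sum_{j<i}(k+1)^j=1$. This proves the claim.

The perturbation changes a difference of subset sums by at most $2^r-1<2^k$. Together with (E1), this gives:

- **(W1)** $w(A)=w(B)$ if and only if $A-B\in Z$.
- **(W2)** If $w(A)<w(B)$, then $w^s(A)<w^s(B)$ for every $s$.
- **(W3)** If $w(A)=w(B)$ and $A\ne B$, the two sets differ on some $e_j$. For the largest such $j$, the set without $e_j$ is cheaper under $w^s$ when $s_j=1$, and the set with $e_j$ is cheaper when $s_j=-1$.

In particular, all subset sums of $w^s$ are distinct.

Let $\mathcal S$ be a nonempty family of subsets of $L$ whose differences lie in $Z(F_j)$. Its $w^s$-cheapest member $\mathrm{opt}_s(\mathcal S)$ depends only on $s_1,\dots,s_j$. With a formal symbol $[A]$ for each set $A$, define
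$$\Delta_j(\mathcal S)=\sum_{s_1,\dots,s_j\in\{\pm1\}}s_1\cdots s_j\,[\mathrm{opt}_s(\mathcal S)],\qquad\Delta=\Delta_r .$$

**Lemma A.3** (*cancellation*).

*(a) If $\dim\mathcal S<j$, then $\Delta_j(\mathcal S)=0$.*

*(b) The coefficient of $[P]$ in $\Delta(\mathcal D)$ is $1$.*

*(c) If the first ear is a route $Q$, then $\Delta(\mathcal D)=[P]-[Q]$.*

*Proof.* Split $\mathcal S$ into $\mathcal S^0$ and $\mathcal S^1$, its members without and with $e_j$. If one part is empty, then $s_j$ does not affect the optimum, and $\Delta_j(\mathcal S)=0$. Otherwise (W3) and (E1) give
$$\Delta_j(\mathcal S)=\Delta_{j-1}(\mathcal S^0)-\Delta_{j-1}(\mathcal S^1).\tag{1}$$
In this case both parts have smaller dimension than $\mathcal S$. Part (a) follows by induction, the case $j=0$ being vacuous.

For $\mathcal S=\mathcal D_j$, we have $\mathcal S^0=\mathcal D_{j-1}$ and $P\notin\mathcal S^1$. Since $\Delta_0(\mathcal D_0)=[P]$, part (b) follows from (1).

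For (c), note that $\Delta_1(\mathcal D_1)=[P]-[Q]$. It suffices to show that $\Delta_{j-1}(\mathcal D_j^1)=0$ for $j\ge2$.

Let the $j$-th ear run from $a$ to $b$. In $F_{j-1}$, let $A$ be the union of the directed $u$–$a$ paths and $B$ the union of the directed $b$–$v$ paths. These subgraphs are node-disjoint, since $F_j$ is acyclic. Differences of members of $\mathcal D_j^1$ are circulations supported on $A\cup B$.

The graph $F_{j-1}$ is connected, so it has an edge in neither $A$ nor $B$. By (E3), that edge lies on a cycle of $F_{j-1}$. The differences therefore lie in a proper subspace of $Z(F_{j-1})$. Hence $\dim\mathcal D_j^1<j-1$, and (a) applies. ∎

**Lemma A.4** (*rigidity*). *Let $N$ be a network of the same kind as $F$, whose edges carry distinct labels from $L$ in a type-preserving way. Let $\mathcal S$ be the family of its $w$-cheapest routes, and let $D$ be their union. Suppose that $\dim\mathcal S=r$, and that either $P\in\mathcal S$ or the first ear of $F$ is a route.*

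*Then $D$ contains every label in $E$. If it contains no other label, the labeling is a route isomorphism from $F$ onto the subnetwork $D$, and $\mathcal S=\mathcal D$.*

*Proof.* Orient $D$ by increasing $w$-distance from its source. If $N$ is directed, this is the given orientation. The result is a directed network whose directed routes are exactly $\mathcal S$, because the weights along a directed route telescope.

By (E2), applied to $D$, the differences of members of $\mathcal S$ span $Z(D)$. By (W1), they lie in $Z$. Both spaces have dimension $r$, so $Z(D)=Z$.

Thus $D$ contains the support of every vector in $Z$. By (E3) and the last hypothesis, it contains $E$. If its edge set is exactly $E$, Lemma A.2 gives the remaining claims for both kinds of network. ∎

### A.3 Passage times and completeness

**Proof of Proposition 2.7.** By (E2), symmetric differences of routes span the binary cycle space of $N$. Together with one route closed by the distinguished edge, they span that of $N+uv$. A route isomorphism therefore extends to a cycle-preserving edge bijection that matches the distinguished edges. Conversely, such a bijection preserves the cycles through those edges, and hence the routes.

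Both augmented graphs are 2-connected. Whitney's theorem [23] states that cycle-preserving edge bijections between 2-connected graphs are exactly those induced by twists and isomorphisms, and by isomorphisms alone in the simple 3-connected case. ∎

**Proof of Theorem 4.2(c).** Suppose that
$$\sum_ia_i\,\mathbb E_\mu T_{N_i}=0\quad\text{for all }\mu,\tag{2}$$
where the sum is finite and every $a_i\ne0$. If all the $N_i$ are single edges, their types are distinct. Their mean costs can then be varied separately, which contradicts (2).

Otherwise, let $F=N_1$ have the largest number of edges. Since $F$ is prime, it has internally disjoint routes $P\neq Q$. Apply Sections A.1 and A.2 with first ear $Q$.

*Step 1: from laws to placements.* Passage times are continuous in the costs, and atomless measures are weakly dense. So (2) also holds for finitely supported laws.

Choose a typed label set $L\supseteq E$ with $q_t$ labels of type $t$, where $q_t$ is at least the number $m_{i,t}$ of type-$t$ edges in each $N_i$. For $y,p\in(0,\infty)^L$, let $\mu_t$ be proportional to $\sum_{\ell\in L_t}p_\ell\delta_{y_\ell}$, where $L_t$ is the set of labels of type $t$.

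Multiplying (2) by $\prod_t(\sum_{\ell\in L_t}p_\ell)^{q_t}$ gives a polynomial identity in $p$. Its coefficient of $\prod_{\ell\in L}p_\ell$ is
$$\sum_ia_ib_i\sum_\pi T_{N_i}(y\circ\pi)=0\quad\text{for all }y.\tag{3}$$
Here $b_i=\prod_t(q_t-m_{i,t})!>0$, and $\pi$ ranges over the type-preserving injections $E(N_i)\to L$. The term $T_{N_i}(y\circ\pi)$ is the cheapest route cost under the weights $y\circ\pi$.

*Step 2: the alternating sum.* Let $\mathcal S_{i,\pi}$ be the family of $w$-cheapest routes of $N_i$ under the labeling $\pi$. Near $y=w^s$, each term of (3) is linear in $y$. By (W2) and (W3), its gradient is the indicator vector of $\mathrm{opt}_s(\mathcal S_{i,\pi})$.

Take the gradient of (3) at $w^s$, multiply by $s_1\cdots s_r$, and sum over $s$. This gives
$$\sum_ia_ib_i\sum_\pi\bar\Delta(\mathcal S_{i,\pi})=0,$$
where $\bar\Delta$ is $\Delta$ with each symbol $[A]$ replaced by the vector $A$.

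*Step 3: the surviving placements.* By (W1), each family has dimension at most $r$. Those of smaller dimension contribute zero, by Lemma A.3(a).

If $\dim\mathcal S_{i,\pi}=r$, then by Lemma A.4 the union of its routes contains all $k$ labels of $E$. Since $N_i$ has at most $k$ edges, this union is all of $N_i$, and its label set is $E$. Lemma A.4 now shows that $N_i$ is route-isomorphic to $F$, so $i=1$. It also gives $\mathcal S_{i,\pi}=\mathcal D$, and the term equals $P-Q$ by Lemma A.3(c).

The identity labeling of $F$ is one such term. So a positive multiple of $a_1(P-Q)$ is zero, a contradiction. ∎

**Proof of Theorem 4.2(a).** Transporting costs along a route isomorphism proves $1\Rightarrow2$. The implications $2\Rightarrow3\Rightarrow4$ are immediate.

For $4\Rightarrow1$, Menger's theorem shows that a non-prime network has an inner node on every route. The network splits at this node into two networks that share only that node. By induction, every network is a series composition of prime networks. Its routes are the unions of one route from each factor, and its mean passage time is the sum of those of the factors.

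By part (c), statement 4 forces $N$ and $N'$ to have the same multiset of prime factors up to route isomorphism. The route isomorphisms between the factors combine into one between $N$ and $N'$. ∎

**Proof of Theorem 4.2(b).** Families of Borel probability measures on $[0,1]$, indexed by a countable set of types, form a compact metrizable space. The atomless families form a dense $G_\delta$ subset.

Fix $N,N'$ that are not route-isomorphic, and put $g(\mu)=\mathbb E_\mu T_N-\mathbb E_\mu T_{N'}$. This function is continuous, and $g(\nu)\ne0$ for some $\nu$ by part (a). For any $\mu$, the function $\theta\mapsto g((1-\theta)\mu+\theta\nu)$ is a nonzero polynomial. It is therefore nonzero at arbitrarily small $\theta>0$, so $\{g\ne0\}$ is open and dense.

There are countably many pairs of networks. Baire's theorem finishes the proof. ∎

**Proof of Theorem 4.3.** The graph $G^+$ is 2-connected, so each of its edges lies on a simple $u$–$v$ path. The core is thus all of $G^+$. It is prime, because $uz_1v$ and $uz_2v$ are routes. Isomorphic links clearly give route-isomorphic cores.

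Conversely, let $\psi$ be a route isomorphism between the cores of two links. It preserves types, so it maps each edge $z_1x$ to an edge $z_1'\sigma(x)$. Here $\sigma$ is a feature-preserving bijection of the original nodes.

By (E2), $\psi$ preserves the binary cycle space. It therefore preserves the three-edge members of that space, which are the triangles. Now $xy$ is an edge exactly when $z_1x$ and $z_1y$ lie in a common triangle. So $\sigma$ is a graph isomorphism.

The only route made of two edges at $z_1$ is $uz_1v$. Hence $\sigma$ maps $\{u,v\}$ to $\{u',v'\}$. Part (a) now follows from Theorem 4.2(a) and (b).

For (b), choose one link from each of the $q$ isomorphism classes in the collection. Their mean functions are linearly independent by Theorem 4.2(c). So there are laws $\mu_1,\dots,\mu_q$ at which the $q\times q$ matrix of means is invertible. ∎

### A.4 An inversion formula

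Fix $F$ and $P$ as in Section A.2, with $L=E$. For $s\in\{\pm1\}^r$ and $p\in[0,1/k]^E$, define a cost law $\mu^{s,p}$ as follows.

- An edge of type $t$ receives each label $i\in E$ of type $t$ with probability $p_i$. With the remaining probability it stays unlabeled.
- Its cost is $w^s(i)+\eta$ if it has label $i$, and $M+\eta$ if it is unlabeled. The noise $\eta$ is independent and uniform on $[0,1/k)$.

For a network $N$ of the same kind as $F$, consider two events.

- $\mathcal E_s$: the passage time satisfies $\lfloor T_N\rfloor=w^s(P)$.
- $\mathcal E_s'$: the trace has the embedding sequence of $P$, and the integer parts of its costs are the $w^s$-weights of the edges of $P$, in order.

Their probabilities are polynomials in $p$ of degree at most $|E(N)|$. Write $[p^E]$ for the coefficient of $\prod_{i\in E}p_i$.

**Lemma A.5** (*inversion*). *The number of route isomorphisms from $F$ onto subnetworks of $N$ equals*
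$$\sum_{s\in\{\pm1\}^r}s_1\cdots s_r\;[p^E]\Pr\nolimits_{\mu^{s,p}}(\mathcal E_s).$$
*With $\mathcal E_s'$ in place of $\mathcal E_s$, the sum counts those that map $P$, in order, to a route with the same embedding sequence.*

*Proof.* Condition on the assignment of labels to the edges of $N$. An assignment that repeats a label does not contribute to $[p^E]$. For any other assignment, the coefficient $[p^E]$ of its probability does not depend on $s$. It equals $1$ if all labels are used.

Fix an assignment without repeats. A route with an unlabeled edge costs at least $M$. A fully labeled route with label set $A$ has cost in $[w^s(A),w^s(A)+1)$, and $w^s(A)+1\le M$. If no route is fully labeled, both events fail.

Otherwise, let $\mathcal S$ be the family of $w$-cheapest fully labeled routes. By (W2) and (W3), the cheapest route of $N$ is $\mathrm{opt}_s(\mathcal S)$. Since subset sums are distinct, $\mathcal E_s$ holds exactly when $\mathrm{opt}_s(\mathcal S)=P$. The alternating sum of its indicator is therefore the coefficient of $[P]$ in $\Delta(\mathcal S)$.

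By Lemma A.3(a), this coefficient vanishes unless $P\in\mathcal S$ and $\dim\mathcal S=r$. In that case, apply Lemma A.4 to the union of the fully labeled routes. All labels are used, the assignment is a route isomorphism onto a subnetwork, and $\mathcal S=\mathcal D$. The contribution is $1$, by Lemma A.3(b).

Conversely, every route isomorphism onto a subnetwork gives such an assignment, with $\mathcal S=\mathcal D$. This proves the first claim.

The event $\mathcal E'_s$ additionally requires the route with label set $P$ to have the prescribed order and embeddings. For a fixed assignment, this requirement does not depend on $s$. The second claim follows. ∎

**Proof of Theorem 5.1.** The measure $A\mapsto\Pr(R\text{ is cheapest and }W_N\in A)$ depends only on the equivalence class of $(N,R)$. Summing over $R$ proves sufficiency.

For necessity, suppose that the traces have the same distribution for every $\mu$. Then the second count in Lemma A.5 is the same for $N$ and $N'$, for every $(F,P)$. Taking $F=N$ and then $F=N'$ shows that the two networks have equally many edges.

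Now take $F=N$ and any route $P$. In either network, the count is the number of routes equivalent to $(N,P)$, multiplied by the number of route automorphisms of $N$ that fix every edge of $P$. So this class has equally many routes in $N$ and in $N'$. The same holds for classes represented in $N'$, which gives the bijection. ∎

**Proof of Theorem 5.2(a).** The first count in Lemma A.5 is $\mathrm{sub}(F,N)$ times the number of route automorphisms of $F$. The counts for $N$ and $N'$ thus differ by at least $1$.

Let $g_s(p)$ be the difference between the probabilities of $\mathcal E_s$ in the two networks. For some $s$ we have $|[p^E]g_s|\ge2^{-r}\ge2^{-k}$.

Markov's inequality for polynomials states that a polynomial $g$ of degree at most $m$ satisfies $|g'|\le2km^2\max|g|$ on an interval of length $1/k$. Applying it once in each variable gives
$$|[p^E]g_s|\le(2km^2)^k\max_{p\in[0,1/k]^E}|g_s(p)|.$$
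So $|g_s(p)|\ge(4km^2)^{-k}$ for some $p$. The sample bound follows by estimating the probability of $\mathcal E_s$ under $\mu^{s,p}$. ∎

### A.5 Tie-breaking

Let $B$ be a connected cubic graph. Let $J$ be its set of node–edge incidences, and put $t=|J|$. For $\tau\in\{0,1\}^J$, the graph $G_\tau$ has the following nodes:

- two terminals $u,v$, each with its own feature;
- a node $(x,S)$ with feature $x$, for each node $x$ of $B$ and each even set $S$ of edges at $x$;
- a node $(e,b)$ with feature $e$, for each edge $e$ of $B$ and each $b\in\{0,1\}$.

Join $u$ to every $(x,S)$, and $v$ to every $(e,b)$. For each incidence $(x,e)$, join $(x,S)$ to $(e,b)$ when $b\equiv\mathbf 1[e\in S]+\tau(x,e)\pmod 2$. The graph has $n=7t/3+2$ nodes.

Without $u$ and $v$, this is the Cai–Fürer–Immerman graph with the edges between gadgets contracted. We use its standard properties [28, 29]:

- $G_\tau$ and $G_{\tau'}$ are isomorphic, preserving features, exactly when $\tau$ and $\tau'$ have the same parity.
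- For every $k$, graphs of opposite parity are $k$-WL equivalent if $B$ has sufficiently large treewidth.

Adding $u$ and $v$ preserves both properties, because their neighborhoods are unions of feature classes.

The number of neighbors that a node has in each feature class depends only on its own feature, and not on $\tau$. So the same is true of its embedding under any backbone. The interval of $(u,v)$ is the whole graph, and every route has the form $u,(x,S),(e,b),v$.

**Proof of Theorem 4.4.** Suppose that SP4LP separates two links, and use the same backbone in RSP. If their endpoint embeddings differ, or exactly one pair is disconnected, RSP separates them directly.

Otherwise, both pairs are connected and have different multisets of embedding sequences along their minimum-hop paths. The bijection of Theorem 5.1 then cannot exist. So their traces have different distributions for some $\mu$, and an indicator function $\phi$ separates them. This proves that tie-breaking RSP is more expressive.

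For strictness and the WL claim, take the disjoint union of $G_\tau$ and $G_{\tau'}$ with opposite parities, and consider its two terminal links. They have the same $k$-WL color for a suitable $B$, since the terminals have unique features within their components. In both components, each incidence $(x,e)$ gives four routes with feature sequence $(u,x,e,v)$. So SP4LP does not separate the links.

With zero layers, a route isomorphism of the intervals would match the edges at $u$ and the edges at $v$, preserving the features of their other ends. The nodes $(x,S)$ and $(e,b)$ are adjacent exactly when their edges to the terminals lie on a common route. We would thus obtain an isomorphism $G_\tau\to G_{\tau'}$, which is impossible. By Theorem 4.2(a), the mean passage times differ for some $\mu$. ∎

**Proof of Theorem 5.2(b).** Take the terminal links of an even and an odd graph $G_\tau$. We have just seen that tie-breaking RSP separates them.

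Fix a backbone and a cost law, and couple the costs across all $\tau$. Draw one cost for each edge at $u$ or $v$. Draw one for each triple $(x,S,e)$ with $e$ incident to $x$, and use it for the corresponding middle edge. This is valid because types do not depend on $\tau$.

A *candidate* consists of a triple $(x,S,e)$ and a value of $\tau(x,e)$. There are $8t$ candidates. Given the costs, each has a fixed trace and a fixed total cost, and these totals are almost surely distinct.

A candidate is the cheapest route exactly when it is present and all cheaper candidates are absent. Each of these conditions fixes one coordinate of $\tau$. The set of $\tau$ for which the candidate wins is therefore empty or a subcube. The sum of $(-1)^{|\tau|}$ over a subcube is zero unless the subcube is a single point.

All even $\tau$ give the same distribution of traces, as do all odd $\tau$. For every event $A$, it follows that
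$$\big|\Pr\nolimits_{\rm even}(W\in A)-\Pr\nolimits_{\rm odd}(W\in A)\big|
=2^{1-t}\,\Big|\,\mathbb E\sum_\tau(-1)^{|\tau|}\mathbf 1[W_\tau\in A]\,\Big|\le16t\,2^{-t}.$$
Since $t=3(n-2)/7$, this is $2^{-\Omega(n)}$. Total variation is subadditive over independent samples, so distinguishing the two links with constant advantage requires $2^{\Omega(n)}$ traces. ∎
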